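# Fast Worst-Case Rates for DRPR Need Free Centres and One Extra Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality Reduction of Probabilistic Representations (DRPR) learns an embedding in $\mathbb R^d$ whose soft clustering, centred at the class means, imitates a teacher. Over a bounded class of embeddings with metric entropy $O(\varepsilon^{-2\alpha})$, $0<\alpha<1$, its excess KL risk is $O(n^{-1/2})$. We determine how far this high-probability rate can be improved in the worst case over teachers, for $d\ge2$, sufficiently many classes and known priors. If the centres are class means, no learner improves it, whatever dimension it uses. If the centres and mixing weights are free but the dimension stays $d$, no learner improves it either. With free centres and weights in dimension $d+1$, the rate becomes $n^{-1/(1+\alpha)}$, and this exponent is optimal. We also find the price of a small dimension budget. For large $n$, competing with $N\ge8$ bounded $d$-dimensional students in dimension $d+s$, $1\le s\le d$, costs $\Theta(\frac ds\frac{\log N}{n})$ when the teacher has bounded $\chi^2$-divergence from its prior.

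## 1 Introduction

A low-dimensional student is a convenient way to visualize or compress a probabilistic classifier. In DRPR (Law et al., 2019), the student scores a class by the squared distance from an embedded input to that class's mean. Law et al. show that the empirical minimizer over a class of embeddings is within $O(n^{-1/2})$ of the best member of the class. The KL loss is curved, so one may hope for a faster rate from a learner that is allowed to leave the class.

Aggregation theory obtains fast rates by combining at least two candidates. This conflicts with DRPR in two ways. Averaging the logits of two students generally doubles the dimension, which is the resource the method is meant to save. Moreover, a DRPR student does not choose its centres, since they are determined by the embedding and the unknown distribution. We show that each obstacle alone forces the slow rate, and that a single extra dimension removes the first.

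**Proposed approach:** We split the difference between two students into uncorrelated low-dimensional pieces and append one piece to the empirical minimizer. For the slow-rate lower bounds, we construct teachers for which two DRPR students are exactly optimal among *all* students that the learner may return.

**Contributions:** (1) With class-mean centres, $n^{-1/2}$ is optimal in every output dimension, already against two planar embeddings. (2) With free centres, it remains optimal in output dimension $d$. (3) With free centres, dimension $d+1$ attains the best exponent available in any dimension. (4) For finite classes and large $n$, the cost of having only $s\le d$ extra dimensions is a factor of order $d/s$.

Table 1: Minimax excess risk at confidence $7/8$ as $n\to\infty$, under Assumptions A1–A4. Here $d\ge2$, the number of classes $k\ge\max\{4,8(d-2)\}$ is a power of two, priors are uniform, and $L,B$ are fixed and large enough.

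| Output dimension | $d$ | $d+1$ | unrestricted |
|---|---|---|---|
| Class-mean centres | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Free centres and weights | $n^{-1/2}$ | $n^{-1/(1+\alpha)}$ | $n^{-1/(1+\alpha)}$ |

## 2 Distillation with Extra Dimensions

Section 2.1 describes the statistical problem. Section 2.2 gives the algorithm and its guarantee.

### 2.1 Students and learners

**Teacher and loss:** Inputs have law $\nu$ on $\mathcal X$. A teacher $\phi$ maps inputs to distributions on $k$ classes, with priors $\pi_c=E\phi_c(X)$. We write $E_\pi$ for the average over $c\sim\pi$. A logit function $S(x,c)$ has prediction and loss
$$\psi_S(x;c)=\frac{\pi_ce^{S(x,c)}}{E_\pi e^{S(x,\cdot)}},\qquad \ell_S(x)=\log E_\pi e^{S(x,\cdot)}-\sum_c\phi_c(x)S(x,c).$$
Its risk $\mathcal R(S)=E\ell_S(X)$ differs from $E\,\mathsf{KL}(\phi(X)\|\psi_S(X))$ by a term independent of $S$.

**Free students:** A *free student of dimension $D$* has
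$$S(x,c)=\langle f(x),w_c\rangle+b_c,\qquad f:\mathcal X\to\mathbb R^D\text{ integrable}.$$
This is the soft clustering of Law et al. (2019, Eq. (3)) with centres $w_c/2$ and mixing weights proportional to $\pi_c\exp(b_c+\|w_c\|^2/4)$. The student has *size* $R\ge1$ if $\|f(x)\|$, $\|w_c\|$ and $|b_c|$ never exceed $R$. Vector norms are Euclidean.

**Implicit students:** The DRPR student, or *implicit student*, of an integrable embedding $g$ is
$$S_g(x,c)=2\langle g(x),\mu_c\rangle-\|\mu_c\|^2,\qquad \mu_c=E[\phi_c(X)g(X)]/\pi_c .$$
Given a class $\mathcal G$ of embeddings in $\mathbb R^d$, the excess risk is $\mathcal E(S)=\mathcal R(S)-\inf_{g\in\mathcal G}\mathcal R(S_g)$.

**Learners:** A learner observes $(X_i,\phi(X_i))_{i\le n}$ and may be randomized. A *free learner* returns a free student. An *implicit learner* returns an embedding $f$ and is evaluated through $S_f$. Neither has to choose its embedding from $\mathcal G$. We assume measurability throughout and keep the assumptions of Law et al.

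**Assumption A1 (Samples)** The $X_i$ are independent with law $\nu$.

**Assumption A2 (Boundedness)** Every $g\in\mathcal G$ takes values in $[-L,L]^d$.

**Assumption A3 (Teacher)** The priors are positive and known. We put $\kappa=\sup_x\sum_c\phi_c(x)^2/\pi_c$, so that $\kappa\le1/\min_c\pi_c$.

**Assumption A4 (Entropy)** In the norm $\sup_x\|g(x)\|$, the covering numbers satisfy $\log\mathcal N(\varepsilon,\mathcal G)\le(B/\varepsilon)^{2\alpha}$ for all $\varepsilon>0$, where $0<\alpha<1$.

Under these assumptions, Theorem 1 of Law et al. gives an implicit learner in dimension $d$ with $\mathcal E=O(n^{-1/2})$ at any fixed confidence, the other parameters being fixed.

### 2.2 Appending $s$ coordinates

Let $\mathcal H$ be a class of free students of dimension $d$ and size $R$. Fix $1\le s\le d$ and put
$$q=\lceil(2d+1)/s\rceil\le4d/s,\qquad M=e^{16R^2},\qquad t=1/(4M^2).$$
Write $P$ and $P_n$ for population and sample averages, and $|T|_\pi^2(x)=\operatorname{Var}_{c\sim\pi}T(x,c)$.

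**Splitting a difference:** For $S=(f,w,b)$ and $S'=(f',w',b')$ in $\mathcal H$, write
$$T=S-S'=\langle u(x),v_c\rangle,\qquad u=(f,f',1),\quad v_c=(w_c,-w'_c,b_c-b'_c).$$
Divide an orthonormal eigenbasis of $\Sigma=\operatorname{Cov}_\pi(v_c)$ into $q$ groups of at most $s$ vectors, by a fixed rule. Let $\Pi_j$ be the corresponding projections, and set $T_j=\langle\Pi_ju(x),\Pi_jv_c\rangle$. Since $\Sigma=\sum_j\Pi_j\Sigma\Pi_j$, at every $x$ we have
$$T=\sum_jT_j,\qquad |T|_\pi^2=\sum_j|T_j|_\pi^2,\qquad |T_j(x,c)|\le6R^2. \tag{1}$$
Adding a multiple of one $T_j$ to a student takes at most $s$ new coordinates.

---
**Algorithm 1** Distillation in dimension $d+s$

**input:** the sample, the priors, $\mathcal H$, $R$ and $s$

1. Choose $\hat S\in\mathcal H$ to minimize $P_n\ell_S$.
2. For each $S\in\mathcal H$, split $S-\hat S$ as in (1) and form the candidates $tT_1,\dots,tT_q$.
3. Among all candidates, choose $\hat V$ to minimize $P_n\ell_{\hat S+V}+P_n|V|_\pi^2$.

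**output:** $\tilde S=\hat S+\hat V$

---

Both minimizations need only be accurate to within $1/n$. The output keeps the $d$ coordinates of $\hat S$, so a planar visualization with $s=1$ simply acquires a third axis.

**Theorem 1.** *Suppose A1 and A3 hold, $1\le s\le d$ and $0<\delta<1$. Algorithm 1 returns a free student of dimension at most $d+s$. Each of the following holds with probability at least $1-\delta$.*

*Part I) If $|\mathcal H|=N$, then*
$$\mathcal R(\tilde S)-\min_{S\in\mathcal H}\mathcal R(S)\le C(R,\kappa)\,\frac ds\,\frac{\log(2N/\delta)}n .$$

*Part II) Suppose A2 and A4 also hold. Let $\mathcal H$ consist of all free students of size $R=1+dL^2$ with embedding in $\mathcal G$. Then*
$$\mathcal E(\tilde S)\le C(R,\kappa,\alpha)\left[\Big(\frac ds\Big)^{\frac{1-\alpha}{1+\alpha}}\Big(\frac{B^{2\alpha}}n\Big)^{\frac1{1+\alpha}}+\frac ds\,\frac{kd\log(2n)+\log(1/\delta)}n\right].$$

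The constants in our proof are exponential in $R^2$. The proof also shows that Step 1 alone has rate $O(n^{-1/2})$.

## 3 Related Work

**Aggregation:** The optimal price of aggregating $N$ predictors under squared loss is of order $\log N/n$ (Tsybakov, 2003). The star algorithm of Audibert (2007) attains it with high probability by moving from the empirical minimizer towards a second candidate. Liang et al. (2015) analyze this algorithm through offset processes, and Vijaykumar (2021) and Kanade et al. (2022) extend that analysis. Our two-stage scheme and offset argument come from this line of work.

Closest in purpose, Gaïffas & Lecué (2011) show that two nonzero aggregation weights are necessary and sufficient. For logits, such procedures guarantee dimension $2d$. We lower this to $d+1$, exclude dimension $d$, and determine the cost of the intermediate dimensions. The exponent $1/(1+\alpha)$ is classical when the output is unconstrained (Yang & Barron, 1999; Rakhlin et al., 2017).

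**Low-rank updates:** Greedy rank-one steps are an established tool for minimizing smooth, strongly convex objectives (Shalev-Shwartz et al., 2011). Step 3 is of this kind. Here a single step supplies the negative quadratic term needed for a fast statistical rate.

**Slow rates:** Two tied minimizers are the standard cause of slow rates in nonconvex classes (Lee et al., 1998; Mendelson, 2008). Theorem 3 uses this mechanism, and the work lies in certifying that bounded DRPR students minimize the risk over all $d$-dimensional students. Theorem 2 has a different cause. Its two embeddings make identical predictions at the unperturbed teacher, and the output dimension is unrestricted.

## 4 Lower Bounds

In all results below, the learner may know $\nu$, $\pi$ and the comparison class. Its output need not be bounded.

### 4.1 Class-mean centres in any dimension

**Theorem 2.** *There are absolute constants $c,C>0$, a law $\nu$, priors on three classes, and a class $\mathcal G$ of two bounded planar embeddings with the following property. Let $0<\delta\le1/8$ and $n\ge C\log(1/\delta)$. For every implicit learner, of any output dimension, some teacher with these priors gives*
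$$\Pr\Big(\mathcal E>c\sqrt{\log(1/\delta)/n}\Big)>\delta .$$

In the example, one coordinate would help if its weight in the logits were negative. Class-mean centres tie that weight to a correlation of size $n^{-1/2}$, whose sign the learner cannot determine.

### 4.2 Free centres without an extra dimension

**Theorem 3.** *Let $d\ge2$, and let $k\ge\max\{4,8(d-2)\}$ be a power of two. There are $c_d,C>0$ with the following property. For $0<\delta\le1/8$ and $n\ge C\log(1/\delta)$, there are a law $\nu$ and a class $\mathcal G$ of two embeddings, satisfying A2 and A4 with $L=\sqrt d$ and $B=2d$, such that for every free learner of dimension $d$ some teacher with uniform priors gives*
$$\Pr\Big(\mathcal E>c_d\sqrt{\log(1/\delta)/n}\Big)>\delta .$$

For $d=2$ and $k=4$, the construction perturbs a heavily label-smoothed classifier. Its symmetry is that of a tetrahedron, and three different squares tie as its best planar representation.

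### 4.3 Optimality of the fast rates

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold.*

*Part I) Fix $B>0$ and $0<\alpha<1$. For all large $n$, there are a law $\nu$ and a class $\mathcal G$ satisfying A2 and A4, with $d=1$ and $k=L=2$, such that for every free learner, of any dimension, some teacher with uniform priors gives*
$$\Pr\Big(\mathcal E>c\,(B^{2\alpha}/n)^{1/(1+\alpha)}\Big)>1/8 .$$

*Part II) Fix $1\le s\le d$, $N\ge8$ and a power of two $k>Nd$. For all large $n$, there are a law $\nu$ and a class $\mathcal H$ of $N$ free students of dimension $d$ and size $1$ such that for every free learner $\tilde S$ of dimension $d+s$ some teacher with uniform priors and $\kappa=2$ gives*
$$\Pr\Big(\mathcal R(\tilde S)-\min_{\mathcal H}\mathcal R>c\,\frac ds\,\frac{\log N}n\Big)>1/8 .$$

Part I adapts the usual hypercube argument to implicit centres. Part II matches Part I of Theorem 1 up to an absolute constant. Together with the padding and class splitting of Appendix A.2, these results give Table 1.

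## 5 Conclusion

The $n^{-1/2}$ guarantee for DRPR is optimal even for learners that may use arbitrary embeddings. It remains optimal if either the dimension or the centres are released. Releasing both gives the optimal fast exponent with just one additional coordinate.

Our lower bounds are in probability and are worst-case. Their teachers vary on a fine scale that the embeddings cannot see, which A1–A4 allow. They do not address smooth teachers or the slow rates when $d=1$. Like the original guarantee, Theorem 1 assumes that its empirical minimizations can be carried out.

## A Theoretical Analysis

The proofs use two tools from Appendix A.6 and three standard probabilistic lemmas from Appendix B.

### A.1 Proof of Theorem 1

All logits considered, and the segments between them, are bounded by $8R^2$. Hence $1/M\le\psi_S/\pi\le M$. In a direction $T$, the first derivative of $\ell_S(x)$ is $\sum_c(\psi_S-\phi)_cT_c$ and the second is $\operatorname{Var}_{\psi_S}T$. Cauchy–Schwarz and the formula $\operatorname{Var}T=\min_aE(T-a)^2$ give
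$$|\ell_S-\ell_{S'}|\le(M+\sqrt\kappa)|S-S'|_\pi,\qquad M^{-1}|T|_\pi^2\le\operatorname{Var}_{\psi_S}T\le M|T|_\pi^2. \tag{2}$$

**An empirical inequality.** Fix $S\in\mathcal H$. Put $T=S-\hat S$ and $G=P_n\ell_S-P_n\ell_{\hat S}\ge-1/n$. By (2), the derivative of $P_n\ell$ at $\hat S$ along $T$ is at most $G-P_n|T|_\pi^2/(2M)$. Averaging over the pieces and using (1) and (2),
$$\frac1q\sum_j\Big(P_n\ell_{\hat S+tT_j}+P_n|tT_j|_\pi^2\Big)\le P_n\ell_{\hat S}+\frac tqG-\frac1q\Big(\frac t{2M}-\Big(\frac M2+1\Big)t^2\Big)P_n|T|_\pi^2 .$$
We have $M/2+1\le M$ and $tG/q\le G+1/n$. With $\lambda=1/(16M^3q)$, the choice of $\hat V$ therefore gives
$$P_n\ell_{\tilde S}+P_n|\tilde S-\hat S|_\pi^2+\lambda P_n|\hat S-S|_\pi^2\le P_n\ell_S+2/n. \tag{3}$$

**Passing to the population.** Define
$$F_1=\ell_{\tilde S}-\ell_{\hat S}+|\tilde S-\hat S|_\pi^2,\qquad F_2=\ell_{\hat S}-\ell_S+\lambda|\hat S-S|_\pi^2 .$$
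By (2), there is $C_0=C_0(R,\kappa)$ with $|F_i|\le C_0$, $F_1^2\le C_0|\tilde S-\hat S|_\pi^2$ and $F_2^2\le C_0|\hat S-S|_\pi^2$. Put $\gamma_1=1/C_0$ and $\gamma_2=\lambda/C_0$. Inequality (3) says that $P_n(F_1+F_2)\le2/n$, so
$$\mathcal R(\tilde S)-\mathcal R(S)\le\frac2n+\sum_{i=1}^2\Big[(P-P_n)F_i-\gamma_iPF_i^2\Big]. \tag{4}$$
Let $\mathcal F_i$ be the deterministic class of all possible $F_i$, as $\hat S$, $S$ and the candidate vary. We apply Lemma 7 to each class, with failure probability $\delta/2$.

**Part I.** Here $|\mathcal F_1|\le N^2q$ and $|\mathcal F_2|\le N^2$. Taking $r=n^{-1/2}$ and $\beta=0$ bounds (4) by
$$C\,[\log(2Nq/\delta)+q\log(2N/\delta)]/n .$$
The claim follows from $\log q\le q\le4d/s$.

**Part II.** Class means have norm at most $L\sqrt d$, so every $S_g$ with $g\in\mathcal G$ lies in $\mathcal H$. A member of $\mathcal F_i$ is determined by two embeddings in $\mathcal G$ and by $O(k)$ vectors of norm at most $3R$ and total dimension $O(kd)$. For $\mathcal F_1$, we count the vectors $t\Pi_jv_c$ themselves among these parameters.

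The dependence is Lipschitz from the largest parameter distance to the supremum norm, with a constant depending only on $R$. Thus
$$\log\mathcal N(\varepsilon,\mathcal F_i)\le C[(B/\varepsilon)^{2\alpha}+kd\log(1+C/\varepsilon)].$$
For $r\ge n^{-1/2}$, Lemma 7 applies with $\beta=\max\{\alpha,1/2\}$ and $H=C[(B/r)^{2\alpha}+kd\log(2n)]$. Choose
$$r=\max\big\{n^{-1/2},\ (B^{2\alpha}/(\gamma_i^2n))^{1/(2+2\alpha)}\big\}.$$
The $i$th bracket of (4) is then at most
$$C\Big[\gamma_i^{-\frac{1-\alpha}{1+\alpha}}(B^{2\alpha}/n)^{\frac1{1+\alpha}}+\frac{kd\log(2n)+\log(1/\delta)}{\gamma_in}\Big].$$
Since $1/\gamma_i\le Cd/s$, the theorem follows. $\square$

For Step 1 alone, apply Lemma 7 to the differences $\ell_{S'}-\ell_S$, with $r=1$ and $\gamma=n^{-1/2}/C_0$. This gives $\mathcal E(\hat S)=O(n^{-1/2})$.

### A.2 Noisy instances

It is convenient to prove the lower bounds with random labels. A *noisy instance* is a pair $(Z,Y)$ taking finitely many values, where $Y$ is a probability vector and $EY=\pi$. The learner sees independent copies of $(X,Y)$, where $X=(Z,U)$ and $U$ is uniform on $[0,1)$ and independent of $(Z,Y)$.

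Put $K(z,c)=E[Y_c\mid Z=z]/\pi_c$. Write $\mathbb E$ for expectation over independent $X\sim\nu$ and $c\sim\pi$. Risks and implicit centres become
$$\mathcal R_K(S)=E\log E_\pi e^{S(X,\cdot)}-\mathbb E[KS],\qquad \mu_c(f)=E[K(Z,c)f(X)].$$
Unless stated otherwise, $Y$ is one-hot, so that $K$ determines its conditional law. All our comparison classes are finite and depend only on $Z$. Lemma 6 converts each resulting lower bound into one for a deterministic teacher.

**Padding and splitting.** Comparison embeddings can be padded with zero coordinates. A class can also be split into two, each receiving half of its teacher mass. The two halves have the same implicit centre. For a free student, averaging their logits preserves the dimension and cannot increase the risk, by convexity. Splitting therefore preserves Theorems 2 and 4(I), and yields uniform priors for every power of two $k\ge4$.

### A.3 Proof of Theorem 2

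Let both $Z$ and the class take values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $h(z)=2z^2-1$ and
$$D(z,c)=h(z)h(c),\qquad K_\theta=1+zc/2+\theta D,\qquad|\theta|\le1/4 .$$
Note that $h^2=1$, $Eh(Z)=E[Zh(Z)]=0$ and $K_\theta\ge1/4$. The risk under $K_\theta$ is $\mathcal R_\theta(S)=\mathcal R_0(S)-\theta\,\mathbb E[DS]$.

**All implicit students.** Let $f$ be an embedding of any dimension. Replacing it by $E[f\mid Z]$ preserves its centres for every $\theta$ and, by convexity, does not increase its risks. Translation does not change its predictions. We may thus assume $f=f(z)$ and $Ef=0$.

Put $u=E[Zf]/2$ and $w=E[h(Z)f]$. The centres are $cu+\theta h(c)w$, and the logits are
$$S_\theta=2c\langle f,u\rangle-c^2\|u\|^2+2\theta h(c)\langle f-cu,w\rangle-\theta^2\|w\|^2. \tag{5}$$
The last term does not depend on the class. After centring each row under $\pi$, $S_\theta$ is therefore affine in $\theta$.

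**The optimum at $\theta=0$.** With $\beta(z)=2\langle f(z),u\rangle$, we have
$$S_0=c\beta(z)-c^2E[Z\beta(Z)]/4 .$$
The risk of this expression is convex in $\beta$ and invariant under $\beta(z)\mapsto-\beta(-z)$. Symmetrizing replaces $\beta$ by a function $bz$. Hence $\mathcal R_0(S_0)\ge\inf_bJ(b)$, where
$$J(b)=\mathcal R_0\big(b(cz-c^2/8)\big).$$
The function $J$ is convex and coercive, with $J(0)=0$ and $J'(0)=-1/8$. It has a minimizer $b_*>0$ with value $J_*<0$. Put $S^*=b_*(cz-c^2/8)$.

**The comparison class.** Let $\mathcal G=\{g_0,g_1\}$, where
$$g_0=(\sqrt{2b_*}\,z,\,0),\qquad g_1=(\sqrt{2b_*}\,z,\,h(z)).$$
By (5), their logits are $S^*$ and $S^*+2\theta D$, up to constants. Since $\mathbb E[DS^*]=0$, the risk of $g_0$ is $J_*$ for all $\theta$.

Since $\mathbb E[K_0D]=0$, the derivative of $\mathcal R_0$ at $S^*$ along $D$ is $\gamma=E[h(Z)m(Z)]$, where
$$m(z)=\sum_c\psi_{S^*}(z;c)h(c)=\frac{e^{-b_*/8}\cosh(b_*z)-1}{e^{-b_*/8}\cosh(b_*z)+1}.$$
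Thus $\gamma=(m(1)-m(0))/2\in(0,1)$. The second derivative along $D$ is always at most $1$. The risk of $g_1$ is therefore at most
$$J_*+2\theta\gamma+2\theta^2-2\theta^2=J_*+2\theta\gamma. \tag{6}$$

**No embedding suits both signs.** Consider $\theta=\pm\varepsilon$, with excess risks $\mathcal E_\pm$. If either risk of $f$ exceeds $1$, the corresponding excess exceeds $1$.

Otherwise, each row of $\psi_{S_{\pm\varepsilon}}$ has bounded KL loss against a distribution whose entries are at least $1/16$. The row-centred logits then lie in a fixed bounded convex set. On that set $\mathcal R_0$ is strongly convex, as in (2).

Write $\Delta^2=\mathbb E(S_\varepsilon-S_{-\varepsilon})^2$ for the centred logits, whose midpoint is $S_0$. For an absolute constant $a>0$,
$$\mathcal R_\varepsilon(S_\varepsilon)+\mathcal R_{-\varepsilon}(S_{-\varepsilon})\ge2\mathcal R_0(S_0)+a\Delta^2-\varepsilon\Delta\ge2J_*-\varepsilon^2/(4a).$$
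Compare with $g_0$ at $+\varepsilon$, and with $g_1$ at $-\varepsilon$ using (6). This gives $\mathcal E_++\mathcal E_-\ge2\gamma\varepsilon-\varepsilon^2/(4a)$.

In both cases, $\max\{\mathcal E_+,\mathcal E_-\}>\gamma\varepsilon/2$ once $\varepsilon$ is below an absolute constant. Lemmas 8 and 6 finish the proof. $\square$

### A.4 Proof of Theorem 3

**The instance.** Identify the classes with the group $\Gamma=\{\pm1\}^{\log_2k}$. Take the characters $\chi_0=c_1c_2$, $\chi_1=c_1$ and $\chi_2=c_2$. For $3\le j\le d$, take distinct characters $\chi_j$ that contain $c_3$ but neither $c_1$ nor $c_2$. The assumption on $k$ provides enough of them. A product of three of these characters is trivial exactly when the indices are $0,1,2$ in some order.

Let $Z=(i,y)$ be uniform on $\{2,\dots,d\}\times\Gamma$, and put $p=1/(d-1)$. Define
$$\eta_j(i,y)=\chi_j(y)\mathbf 1\{i=\max(j,2)\},\qquad \xi_j(z,c)=\eta_j(z)\chi_j(c).$$
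The $\eta_j$ are centred and orthogonal, with $E\eta_j^2=p$. Their triple moments equal $p$ for indices $0,1,2$ and vanish otherwise. Let $a_j=1$ for $j\le2$ and $a_j=2$ for $j\ge3$. For a small $0<\rho\le1/8$, set
$$A=\sum_{j=0}^da_j\xi_j,\qquad K_0=1+\rho A .$$

**A certificate for every student.** Let $S=(f,w,b)$ have dimension $d$. For $v\in\mathbb R^{d+1}$, write $\chi_v=\sum_jv_j\chi_j$ and $\eta_v=\sum_jv_j\eta_j$. The $d$ linear equations $E_\pi[\chi_v(c)w_c]=0$ have a unit solution $v$.

Put $W_v=\eta_v(z)\chi_v(c)$. Since $E\eta_v=0$, we have $\mathbb E[W_vS]=0$. For small $\rho$, Lemma 5 gives
$$\mathcal R_{K_0}(S)\ge-\Psi(v),\qquad\Psi(v)=\mathbb E[Q_v\log Q_v],\qquad Q_v=K_0-(\rho-\rho^2)W_v. \tag{7}$$

At a basis vector $e_j$ with $j\le2$, the identity between the three characters and the disjointness of the other supports give
$$Q_{e_j}=\prod_{l\ne j}(1+a_l\rho\,\xi_l)=\psi_{S^{(j)}}/\pi,\qquad S^{(j)}=\sum_{l\ne j}\operatorname{artanh}(a_l\rho)\,\xi_l .$$
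Since $\mathbb E[\xi_jS^{(j)}]=0$, the student $S^{(j)}$ attains equality in (7). Its risk $\mathcal R_*=-\Psi(e_j)$ is the same for $j=0,1,2$, because the three functions $Q_{e_j}$ have the same distribution.

**The global optimum.** We show that these basis vectors maximize $\Psi$ on the sphere when $\rho$ is small. Put
$$\sigma=\sum_{j\ge3}v_j^2,\qquad s_2=v_0^2v_1^2+v_0^2v_2^2+v_1^2v_2^2,\qquad s_3=v_0^2v_1^2v_2^2 .$$
With $W=W_v$, the moment identities give
$$\mathbb EW^2=p,\qquad\mathbb EAW=p(1+\sigma),$$
$$\mathbb EA^2W=2p(1-\sigma),\qquad\mathbb EAW^2=4ps_2,\qquad\mathbb EW^3=36ps_3 .$$
Substitute $y=\rho(A-W)+\rho^2W$ into $(1+y)\log(1+y)=y+y^2/2-y^3/6+O(y^4)$. We obtain
$$\Psi(v)=\Psi_0(\rho)-p\rho^2\sigma-2p\rho^3(s_2-3s_3)+\rho^4r(\rho,v). \tag{8}$$
Here $\Psi_0$ does not depend on $v$. The remainder $r$ is smooth on $[0,\rho_0]$ times the sphere for some $\rho_0>0$, because $\Psi$ is jointly analytic there.

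Translating both group arguments by $\zeta\in\Gamma$ preserves $K_0$ and replaces each $v_l$ by $\chi_l(\zeta)v_l$. So $\Psi$ is invariant under these sign changes and under $v\mapsto-v$. The same holds for its Taylor remainder $r$.

For $l\ne j$, choose $\zeta$ with $\chi_l(\zeta)\ne\chi_j(\zeta)$. This produces a symmetry that fixes $e_j$ and reverses $e_l$. The spherical gradient of $r$ therefore vanishes at $e_j$. By compactness,
$$|r(\rho,v)-r(\rho,e_j)|\le C_d\|v-e_j\|^2 .$$

Choose $j\le2$ with $v_j^2$ largest, and change the sign of $v$ so that $v_j\ge0$. If $\sigma\le1/2$, then $v_j^2\ge1/6$ and $s_2\ge(1-\sigma-v_j^2)/6$. In this case, and trivially when $\sigma>1/2$,
$$\sigma+s_2\ge(1-v_j^2)/6\ge\|v-e_j\|^2/12 .$$
Also $s_2\ge(1-\sigma)s_2\ge9s_3$, by the AM–GM inequality. Hence (8) gives
$$\Psi(v)-\Psi(e_j)\le(-p\rho^3/12+C_d\rho^4)\|v-e_j\|^2\le0$$
for a sufficiently small $\rho=\rho(d)$, which we now fix. Every free student of dimension $d$ thus has $\mathcal R_{K_0}(S)\ge\mathcal R_*$.

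**Perturbation and implicit centres.** Let $K_\pm=K_0\pm\varepsilon(\xi_1-\xi_2)$ with $\varepsilon\le1/8$, so that $K_\pm\ge1/4$. Then
$$\mathcal R_{K_+}(S^{(2)})=\mathcal R_{K_-}(S^{(1)})=\mathcal R_*-\varepsilon p\operatorname{artanh}\rho .$$
Let $\rho_l$ be the coefficient of $\xi_l$ in $K_+$, and define
$$g_+=(t_l\eta_l)_{l\ne2},\qquad t_l^2=\operatorname{artanh}(a_l\rho)/(2p\rho_l)\le d .$$
Under $K_+$, its centres are $(pt_l\rho_l\chi_l(c))_{l\ne2}$, whose norm does not depend on $c$. Its logits are therefore $S^{(2)}$ up to a constant. Define $g_-$ in the same way from $K_-$, omitting $l=1$.

The class $\mathcal G=\{g_+,g_-\}$ satisfies A2 with $L=\sqrt d$. It has two elements and diameter at most $2d$, so it satisfies A4 with $B=2d$.

For any free student of dimension $d$, we have $\mathcal R_{K_+}(S)+\mathcal R_{K_-}(S)=2\mathcal R_{K_0}(S)\ge2\mathcal R_*$. Thus $\max\{\mathcal E_+,\mathcal E_-\}>p\rho\varepsilon$. Lemmas 8 and 6 finish the proof. $\square$

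### A.5 Proof of Theorem 4

**Part I.** Let the classes be $\pm1$, and let $Z=(j,\tau,\sigma)$ be uniform on $\{1,\dots,m\}\times\{\pm1\}^2$. For $\omega\in\{\pm1\}^m$ and $0<a\le1/8$, put
$$\lambda_\omega=\sigma(\tfrac12+a\tau\omega_j),\qquad K_\omega=1+c\tanh\lambda_\omega,\qquad\mu=\big(E[\lambda_\omega\tanh\lambda_\omega]/2\big)^{1/2}.$$
The number $\mu$ is independent of $\omega$ and is at least $1/4$. Under $K_\omega$, the embedding $g_\omega=\lambda_\omega/(2\mu)$ has centres $c\mu$ and predicts $\pi K_\omega$ exactly.

The class $\mathcal G=\{g_\omega\}$ is bounded by $2$ and has diameter at most $4a$. It satisfies A4 when $m=\lfloor(B/4a)^{2\alpha}\rfloor$. Define $a$ by $(B/4a)^{2\alpha}=128na^2$. As $n\to\infty$, we have $a\to0$ and $m\to\infty$, and eventually $m\ge64na^2$.

Call an output good for $\omega$ if its excess risk is at most $a^2/32$. If it is good for both $\omega$ and $\omega'$, Pinsker's inequality and the triangle inequality give
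$$E(\tanh\lambda_\omega-\tanh\lambda_{\omega'})^2\le a^2/4 .$$
Since $\tanh'\ge1/2$ on $[-5/8,5/8]$, their Hamming distance is at most $m/4$. By Hoeffding's inequality, an output is good for at most a fraction $e^{-m/8}$ of the indices.

The KL divergence of one observation from the instance with $a=0$ is at most $2a^2$, by the $\chi^2$ bound. Lemma 9 bounds the average probability of a good output by $(16na^2+8\log2)/m$, which is at most $1/2$ for large $n$. Finally, $a^2\ge2^{-11}(B^{2\alpha}/n)^{1/(1+\alpha)}$. Apply Lemma 6.

**Part II.** Choose distinct nontrivial characters $\chi_{ij}$ of $\{\pm1\}^{\log_2k}$, for $i\le N$ and $j\le d$. Let $Z=(i,j,\sigma)$ be uniform, with $\sigma=\pm1$. For $\omega\in\{1,\dots,N\}$, put
$$\varepsilon^2=\frac{N\log(N/2)}{8n},\qquad a=\frac{d\varepsilon}{4s},\qquad a_i=a+\varepsilon\mathbf 1\{i=\omega\}.$$
Given $Z$, draw a sign $\tau$ with mean $\sigma a_i$, and let $Y_c=\pi_c(1+\tau\chi_{ij}(c))$. The priors are uniform, $\sum_cY_c^2/\pi_c=2$, and $K=1+\sigma a_i\chi_{ij}$.

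Let $\mathcal H$ consist of the students
$$S_l=\operatorname{artanh}(a+\varepsilon)\,\sigma\chi_{lj}(c)\mathbf 1\{i=l\},\qquad l\le N,$$
with embeddings $\sigma e_j\mathbf 1\{i=l\}\in\mathbb R^d$. They have size $1$ for large $n$. The function
$$I(x)=\tfrac12[(1+x)\log(1+x)+(1-x)\log(1-x)]$$
satisfies $x^2/2\le I(x)\le x^2/2+x^4$ on $[-1,1]$, and $\mathcal R_K(S_\omega)=-I(a+\varepsilon)/N$.

Now let $S=(f,w,b)$ have dimension $d+s$. Let $\Pi$ be the projection in $L_2(\pi)$ onto the span of the centred coordinates of $w$. Put $p_i=d^{-1}\sum_jE_\pi(\Pi\chi_{ij})^2$. Orthonormality gives
$$0\le p_i\le1,\qquad\sum_ip_i\le1+s/d\le2. \tag{9}$$

Take $Q=1+\sigma a_i\Pi\chi_{ij}$. It is nonnegative for large $n$, because $|\Pi\chi_{ij}|\le\sqrt k$. At each input, $K-Q$ is orthogonal to the coordinates of $w$, and it averages to zero over $\sigma$. Thus $\mathbb E[(K-Q)S]=0$. Lemma 5 and an average over $\sigma$ yield
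$$\mathcal R_K(S)\ge-\frac1{2N}\sum_ia_i^2p_i-k(a+\varepsilon)^4 .$$
By (9), $\sum_{i\ne\omega}p_i\le1-p_\omega+s/d$, so
$$\mathcal R_K(S)-\mathcal R_K(S_\omega)\ge\frac{2a\varepsilon(1-p_\omega)-a^2s/d}{2N}-k(a+\varepsilon)^4 .$$
When $p_\omega\le3/4$, this is at least
$$\frac{d\log(N/2)}{256\,sn}-O_{d,N,k}(n^{-2}),$$
which exceeds $d\log N/(400\,sn)$ for large $n$.

Call an output good for $\omega$ if $p_\omega>3/4$. By (9), it is good for at most two indices. The sample has KL divergence at most $2n\varepsilon^2/N=\frac14\log(N/2)$ from the instance with all $a_i=a$. Lemma 9 bounds the average probability of a good output by $\frac14+\log2/\log(N/2)\le\frac34$. Lemma 6 finishes the proof. $\square$

### A.6 Technical tools

**Lemma 5.** *Suppose $Q(z,c)\ge0$, $E_\pi Q(z,\cdot)=1$ for every $z$, and $\mathbb E[(K-Q)S]=0$. Then $\mathcal R_K(S)\ge-\mathbb E[Q\log Q]$, with equality if $\psi_S=\pi Q$.*

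*Proof.* We have $\mathcal R_K(S)=\mathcal R_Q(S)=E\,\mathsf{KL}(\pi Q\|\psi_S)-\mathbb E[Q\log Q]$. $\square$

**Lemma 6.** *Fix a noisy instance, a finite comparison class depending only on $Z$, and a free or implicit learner. Suppose its excess risk exceeds $a$ with probability greater than $\delta$. Then the same holds for a deterministic teacher $\phi$ such that $(Z,\phi(X))$ has the law of $(Z,Y)$.*

*Proof.* For each $z$, partition $[0,1)$ into intervals $I_{z,y}$ of length $p(y\mid z)=\Pr(Y=y\mid Z=z)$. Set $\phi^{(m)}(z,u)=y$ when the fractional part of $mu$ lies in $I_{z,y}$. This gives the required joint law, so the priors and comparison risks are unchanged.

For every label sequence $y_{1:n}$, as $m\to\infty$,
$$\prod_i\mathbf 1\{\phi^{(m)}(x_i)=y_i\}\longrightarrow\prod_ip(y_i\mid z_i) \tag{10}$$
when integrated against any function in $L_1(\nu^n)$. Indeed, this holds for indicators of boxes, their span is dense, and both sides are bounded by $1$.

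Fix an output of the learner. If it is free, the case $n=1$ of (10) shows that its risk under $\phi^{(m)}$ converges to its noisy risk. If it is implicit, the same case shows that its centres converge, and hence that its logits converge in $L_1$. Since $|\ell_S-\ell_{S'}|\le2\max_c|S-S'|$, its risk converges as well.

Let $A_m$ be the set of samples $(x_{1:n},y_{1:n})$ whose output has excess risk greater than $a$ under $\phi^{(m)}$. Let $A$ be the corresponding set for the noisy instance. We have shown that $\mathbf 1_{A\setminus A_m}\to0$ pointwise.

There are finitely many label sequences, so dominated convergence and (10) give
$$\liminf_m\Pr\nolimits_{\phi^{(m)}}(A_m)\ge\Pr\nolimits_{\rm noisy}(A)>\delta .$$
For a randomized learner, condition on its seed and use Fatou's lemma. Any sufficiently large $m$ works. $\square$

## B Auxiliary Results

These lemmas are standard in form. We include short proofs of the versions used above.

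### B.1 An offset deviation bound

**Lemma 7.** *Let $\mathcal F$ consist of functions bounded by $C_0$. Let $0<\gamma\le1/C_0$, $r>0$, $H\ge1$ and $0\le\beta<1$. Suppose that for every integer $j\ge0$, $\mathcal F$ contains a supremum-norm $r2^{-j}$-net of log-cardinality at most $H4^{\beta j}$. With probability at least $1-\delta$, all $F\in\mathcal F$ satisfy*
$$(P-P_n)F-\gamma PF^2\le C_\beta\Big[\gamma r^2+\frac{H+\log(1/\delta)}{\gamma n}\Big].$$

*Proof.* Let $F^{(j)}$ approximate $F$ in the $j$th net, and put $x_j=2H4^{\beta j}+\log(2^{j+1}/\delta)$. By Bernstein's inequality and a union bound, outside an event of probability $\delta/2$,
$$(P-P_n)F^{(0)}\le\sqrt{2x_0P(F^{(0)})^2/n}+2C_0x_0/n\le\gamma PF^2+\gamma r^2+3x_0/(\gamma n).$$
For $j\ge1$, Hoeffding's inequality and a union bound give
$$(P-P_n)(F^{(j)}-F^{(j-1)})\le3r2^{-j}\sqrt{2x_j/n}$$
outside an event of probability $\delta2^{-j-1}$. These bounds sum to at most $C_\beta r\sqrt{(H+\log(1/\delta))/n}$. The AM–GM inequality concludes. $\square$

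### B.2 Testing inequalities

**Lemma 8.** *Let $0<\delta\le1/8$ and $\varepsilon=\frac1{16}\sqrt{\log(1/\delta)/n}$. Consider one-hot noisy instances $K_\pm=K_0\pm\varepsilon D$ with the same input law, $|D|\le2$ and $K_\pm\ge1/4$. Suppose every output has $\max\{\mathcal E_+,\mathcal E_-\}>a$. Then, in one of the two instances, the learner's excess risk exceeds $a$ with probability greater than $\delta$.*

*Proof.* By the $\chi^2$ bound, the sample laws have KL divergence at most $64n\varepsilon^2=\frac14\log(1/\delta)$. The Bretagnolle–Huber inequality (see Tsybakov, 2009) states that $P_+(A)+P_-(A^c)\ge\frac12e^{-\mathsf{KL}(P_+\|P_-)}$ for every event $A$. Take $A=\{\mathcal E_+>a\}$, so that $A^c\subseteq\{\mathcal E_->a\}$. One of the two probabilities is at least $\delta^{1/4}/4>\delta$. $\square$

**Lemma 9 (Fano).** *Let $\omega$ be uniform on a finite set. Suppose the sample laws satisfy $\mathsf{KL}(P_\omega\|P_0)\le J$ for some $P_0$, and each output is good for at most a fraction $p<1$ of the indices. Then the output is good for $\omega$ with probability at most $(J+\log2)/\log(1/p)$.*

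*Proof.* Let $a$ be this probability. If the sample is instead drawn from $P_0$ independently of $\omega$, the same event has probability at most $p$. Data processing for its indicator gives $J\ge a\log(1/p)-\log2$. $\square$
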